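# Representative Prosumers for Stochastic Games in Smart Grid Energy Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the diversity of a prosumer population is visible in its aggregate demand. In the model considered, each of $N$ prosumers operates a private storage unit under its own stationary policy. All of them respond to a public signal, such as weather or price, which may depend arbitrarily on past demand. It is shown that, when the storage dynamics mix, the population can be replaced by copies of only $\mathrm{polylog}(NT/\epsilon)$ of its own members. The law of the entire $T$-period demand path then changes by at most $\epsilon$ in total variation, simultaneously for all feedback rules. Polylogarithmic growth is also shown to be necessary. For the prosumers, the result gives a quasi-polynomial algorithm that finds an approximate equilibrium in stationary policies whenever one exists, with prospect-theoretic evaluation of the total payoff. For the utility company, it gives an allocation rule whose regret against the best non-anticipating dynamic strategy is polylogarithmic in $T$, and whose learning time is polylogarithmic in $N$.

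## I. Introduction

Storage devices and renewable generators turn the customers of a power grid into prosumers, whose demands depend on stored energy that no one else observes. No two prosumers are alike: they differ in equipment, in exposure to the weather, and in their attitudes toward risk. An exact description of $N$ prosumers therefore has order $N$ parameters and exponentially many states.

A common remedy is to keep a few representative prosumers. This is easy to justify for average demand. However, balancing costs and subjective perceptions of risk depend on fluctuations and rare events, and real-time prices feed those fluctuations back into the system. It is therefore important to know how many representatives are needed to reproduce the *whole law* of demand, over a long horizon and under any pricing rule.

### A. Related Work

Etesami, Saad, Mandayam, and Poor [1] modeled prosumers by a stochastic game with independent private chains, a class studied in [2]. They proved existence of a stationary Nash equilibrium (NE) for stagewise prospect payoffs and approximated one by random search. They also gave the utility company $O(\sqrt T)$ regret against the best fixed allocation. They left two questions: how to treat correlated generation, and whether the utility can match its best *dynamic* allocation. Later algorithms [3], [4] are more scalable, but they retain independence and need conditions on the payoffs to reach an NE.

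Heterogeneous loads are often clustered into a few classes [5]. For games, the works [6], [7] bound the loss from such homogenization in terms of population size and the remaining heterogeneity. These bounds concern expected payoffs. For the law of the path, rounding each prosumer to a grid and coupling gives a number of types that is polynomial in $NT/\epsilon$.

The closest results are static. Daskalakis and Papadimitriou [8] introduced moment matching and dynamic programming for anonymous games. Diakonikolas, Kane, and Stewart [9] showed that a histogram of independent $k$-valued variables is $\epsilon$-close to one with $O(k+\log(1/\epsilon))^k$ distinct components; see also [10]. Treating a demand path as one variable replaces $k$ by $k^T$. The resulting bound is doubly exponential in $T$ and does not allow feedback.

Aggregate demand is a factorial hidden Markov process [11]. Optimal prediction rates for hidden Markov models were found in [12]. Applying the redundancy bound of [12] to each prosumer gives cumulative Kullback–Leibler (KL) forecasting loss $O(N\log T)$.

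### B. Contributions

Our main result is that $O(\log^{d+1}(NT/\epsilon))$ representatives suffice, where $d$ is the number of parameters of a single prosumer. To our knowledge, it is the first approximation of this kind that is polylogarithmic in the horizon or uniform over feedback rules. In particular: 1) it allows generation to be correlated through common weather; 2) it preserves the incentives of a prosumer who observes all past aggregate demand; 3) it yields a quasi-polynomial equilibrium search; and 4) it answers the dynamic allocation question of [1], with cumulative forecasting loss $\mathrm{polylog}(NT)$.

Several ingredients of the proof are known. Expanding a log-Fourier transform in order to match moments is the strategy of [9]. We also use extraction of Bernoulli components [13], analytic perturbation of transition operators [14], cutoffs for absolutely convergent Fourier series [15], a classical version of the strategy norm [16], and the exchange argument of [17]. The new step is to take the logarithm of a prosumer's generating function inside a Banach algebra whose norm controls every feedback rule. A logarithmic number of reserved prosumers supplies the noise that makes this logarithm exist.

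Section II presents the model, and Section III constructs the representatives. Sections IV and V treat the prosumers and the utility company. Section VI gives the lower bound, and Section VII concludes. Proofs are in the Appendix.

**Notation:** We write $\mathbf 1$ for the all-ones column vector and $\Pi_{\mathcal E}$ for Euclidean projection onto $\mathcal E$. For a multi-index $\alpha$, we let $x^\alpha=\prod_jx_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Hidden constants depend only on the numbers of storage, action, and signal levels and on $\lambda$ and $c$ below. Running times count arithmetic operations and evaluations of the given functions.

## II. System Model and Problem Formulation

### A. Stochastic Game Among Prosumers

There are $N$ prosumers, $S$ storage levels, demand levels $\{0,\dots,k-1\}$, and a set $\mathcal U$ of $q$ public signals. Initial storage levels are independent, with laws $\pi_i$.

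In period $t=1,\dots,T$, a signal $u_t$ is announced. Prosumer $i$, with storage $s$, draws a consumption $l$ from a finite set and a demand $a$ according to a stationary policy $\Psi_i(l,a|s,u_t)$. Its storage moves to $s'$ with probability $W_i(s'|s,l,a,u_t)$. Given the past and the signal, these draws are independent across prosumers. The market outcome is the histogram $y_t\in\mathbb Z^k$, where $y_{t,a}$ counts the prosumers who demand $a$.

**Assumption 1.** For some $\lambda>0$, all entries of all $\pi_i$ and $W_i$ are at least $\lambda$.

For $q=1$ these are the dynamics of [1], where the bound on $W_i$ is derived from the randomness of generation. We impose no lower bound on the policies, so a demand level may be rare or impossible.

A *type* is a pair $\theta=(\pi,Q)$, where $Q_u(a,s'|s)$ is the joint law of demand and next storage. For prosumer $i$ it equals $\sum_l\Psi_i(l,a|s,u)W_i(s'|s,l,a,u)$. A type is thus a point of $[0,1]^d$ with $d=qkS^2+S$. Writing $Q_u(a|s)=\sum_{s'}Q_u(a,s'|s)$, Assumption 1 gives
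$$\pi(s)\ge\lambda,\qquad Q_u(a,s'|s)\ge\lambda\,Q_u(a|s).\tag{1}$$
Types satisfy (1) unless stated otherwise. A *population* is a finite multiset of types.

**Definition 1.** An *environment* draws finite-valued variables $\xi_1,\dots,\xi_{T+1}$ from arbitrary kernels $\sigma_t(\xi_t|\xi_{<t},y_{<t})$, where $\xi_t$ determines $u_t$ for $t\le T$. For two populations, $\operatorname{dist}(\mathcal P,\mathcal P')$ is the supremum, over environments, of the total variation distance between the resulting laws of $(\xi,y)$.

An environment may contain a persistent weather process, an adaptive pricing rule, or a strategic prosumer with unlimited memory.

In each period, prosumer $i$ receives an integer payoff $U_i(s,l,a,u_t,y_t)$ of magnitude at most $U_{\max}$. Let $X_i$ be its total payoff. It evaluates $X_i$ by cumulative prospect theory [18]:
$$V_i=\int_0^1\Big[w_i\big(\mathbb P\{v_i(X_i)>x\}\big)-w_i\big(\mathbb P\{v_i(X_i)<-x\}\big)\Big]dx.\tag{2}$$
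Here $v_i$ is a valuation function with values in $[-1,1]$, and $w_i(x)=\exp(-(-\ln x)^{c_i})$ is a Prelec weight [19] with $0<c\le c_i\le1$. Unlike the stagewise criterion of [1], (2) depends on correlations across periods and weights all sources of risk.

### B. Optimization Problem for the Utility Company

The prosumers are divided among $J$ substations of known sizes $N_\ell\ge1$. After seeing $u_t$, the utility chooses $e(t)$ in $\mathcal E=\{e\ge0:\sum_\ell e_\ell\le E_{\max}\}$. It then observes only the total demands $Y_\ell(t)$ of the substations. Apart from revenue, which does not depend on $e(t)$, its cost is that of [1]:
$$C_t(e)=\beta\sum_\ell e_\ell+\gamma\sum_\ell\big(Y_\ell(t)-e_\ell\big)^2,\qquad\gamma>0.$$

Signals are generated from past signals and totals by any randomized rule, which the utility need not know. Let $e^*(t)$ minimize the expected cost given these observations and given all $N$ types. The *dynamic regret* is
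$$R_T=\mathbb E\sum_{t=1}^T\big[C_t(e(t))-C_t(e^*(t))\big].$$

**Remark 1.** A benchmark that sees $Y(t)$ before allocating cannot be matched. Take $J=1$, $\beta=0$, $E_{\max}\ge N$, and demands that are independent fair bits. That benchmark pays nothing, while every non-anticipating strategy pays at least $\gamma N/4$ per period.

## III. Representative Prosumers Under Arbitrary Feedback

We first describe populations by generating functions. Let $\mathbb A$ be the space of complex arrays $f(y|\boldsymbol u)$, with $y\in(\mathbb Z^k)^T$ and $\boldsymbol u\in\mathcal U^T$, that are absolutely summable in $y$. We identify $f$ with the function
$$\sum_yf(y|\boldsymbol u)\prod_{t,a}z_{t,a}^{y_{t,a}},\qquad |z_{t,a}|=1.$$
Multiplication is then convolution in $y$ for each $\boldsymbol u$. The symbol $|f|$, and inequalities between elements of $\mathbb A$, refer to coefficients.

Call $\Gamma\in\mathbb A$ a *causal kernel* if each $\Gamma(\cdot|\boldsymbol u)$ is a probability law whose marginal on $y_{\le t}$ depends only on $u_{\le t}$, for every $t$. The law $G_{\mathcal P}(y|\boldsymbol u)$ of the histograms of $\mathcal P$ under a fixed signal sequence is a causal kernel, and $G_{\mathcal P}=\prod_{\theta\in\mathcal P}G_\theta$. Define
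$$\|f\|=\inf\{x\ge0:\ |f|\le x\Gamma\text{ for some causal kernel }\Gamma\}.$$

**Lemma 1.** With this norm, $\mathbb A$ is a commutative Banach algebra in which causal kernels have norm one. Moreover:

1. If $f$ depends only on $(u_t,z_t)$ for one period $t$, then $\|f\|\le\max_{\boldsymbol u}\sum_y|f(y|\boldsymbol u)|$.
2. $\operatorname{dist}(\mathcal P,\mathcal P')\le\frac12\|G_{\mathcal P}-G_{\mathcal P'}\|$.

*Proof:* See Appendix A.

We would like to turn the product $G_{\mathcal P}$ into a sum by taking logarithms. However, $G_\theta$ may have zeros. We therefore reserve a few prosumers whose noise suppresses the frequencies at which zeros can occur.

Fix $\epsilon\in(0,1)$, let $\Lambda=\ln(3NT/\epsilon)$, and set
$$\delta=\frac{\lambda}{30kS^3},\quad \rho=\frac1{\lceil6/\delta\rceil},\quad r=\frac{\pi}{2\lceil\pi/\delta\rceil},\quad p=2\delta S^2\lambda^2,$$
$$\eta=\frac{\epsilon}{8Tqk^2},\qquad m=\Big\lceil d+\log_2\frac{16NT}{\epsilon}\Big\rceil.$$
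Let $n_0$ be the least positive integer such that
$$e^{-n_0/4}\le\eta,\qquad(1+n_0+4/r)\cos^{n_0-1}(r/4)\le\eta,\tag{3}$$
and let $n=\lceil2n_0/p\rceil$. Both $m$ and $n$ are $O(\Lambda)$.

**Definition 2.** Put $\mu_\theta(a|u)=\frac1S\sum_sQ_u(a|s)$. A *link* is a pair $(u,\{a,b\})$ with $a\ne b$. A type *uses* this link if $\mu_\theta(a|u)\ge\delta$ and $\mu_\theta(b|u)\ge\delta$. Given a set $\mathcal L$ of links, a type is *regular* if all the links it uses lie in $\mathcal L$. A *core* is a population containing disjoint *pools*, one for each link of $\mathcal L$, each with at least $n$ members who use that link.

Fix $\mathcal L$, and define
$$B=\prod_{t=1}^T\ \prod_{\{a,b\}:\,(u_t,\{a,b\})\in\mathcal L}\Big(\frac{z_{t,a}+z_{t,b}}2\Big)^{n_0}.\tag{4}$$
This is the generating function of $n_0$ fair coin tosses on each active link in each period.

**Lemma 2.** For every core $\mathcal C$, we have $G_{\mathcal C}=BF+Z$ with $\|F\|\le1$ and $\|Z\|\le\epsilon/8$.

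*Proof:* See Appendix B.

Next, partition $[0,1]^d$ into cubes of side $\rho$, called *cells*. For $\theta$ in a cell with lower corner $\underline\theta$, let $x(\theta)=(\theta-\underline\theta)/\rho\in[0,1]^d$. The following lemma is the central step.

**Lemma 3.** There is $\tilde B\in\mathbb A$ with $\|B-\tilde B\|\le\epsilon/4$ and the following property. For each cell containing a regular type, there are $H\in\mathbb A$ and a holomorphic map $\Phi:\{x\in\mathbb C^d:\max_j|x_j|<5\}\to\mathbb A$ with $\|\Phi(x)\|\le T$, such that every type $\theta$ in the cell satisfies
$$\tilde B\,G_\theta=\tilde B\,H\exp\Phi(x(\theta)).$$

*Proof:* See Appendix C.

The domain of $\Phi$ does not shrink with $T$, so a Taylor polynomial of degree $O(\Lambda)$ is accurate enough. Define the *feature vector* $\phi(\theta)$ to have one coordinate for each cell and each $\alpha$ with $|\alpha|\le m$. That coordinate is $\lfloor2^mx(\theta)^\alpha\rfloor$ if $\theta$ lies in the cell, and zero otherwise. There are $\nu=\rho^{-d}\binom{m+d}d=O(\Lambda^d)$ coordinates.

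**Lemma 4.** Let $\mathcal C$ be a core. Let $\mathcal A$ and $\mathcal A'$ be populations of regular types, each with at most $N$ members, whose feature vectors have the same sum. Then $\operatorname{dist}(\mathcal C\cup\mathcal A,\mathcal C\cup\mathcal A')\le\epsilon$, where unions count multiplicities.

*Proof:* See Appendix D.

It remains to reproduce the feature sum with few types.

> **Algorithm 1: Selection of Representatives**
>
> 1. Start with $\mathcal C$ and $\mathcal L$ empty, and visit each link once. If at least $n+1$ prosumers outside $\mathcal C$ use it, move $n+1$ of them into $\mathcal C$ as its pool and add the link to $\mathcal L$. Otherwise, move all its users into $\mathcal C$.
> 2. Let $K_0=\nu\log_2(N2^m+1)$. Stop if at most $K_0$ distinct types remain outside $\mathcal C$.
> 3. Among $\lfloor K_0\rfloor+1$ of those types, find two disjoint nonempty sets with equal feature sums.
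> 4. Replace one copy of each type of the first set by one copy of each type of the second. Repeat until a type of the first set runs out, and return to step 2.

**Theorem 1.** Given any population $\mathcal P$ of $N$ prosumers, Algorithm 1 returns in time $\exp(O(\Lambda^{d+1}))$ a population $\mathcal P'$ of size $N$ with $\operatorname{dist}(\mathcal P,\mathcal P')\le\epsilon$. It consists of copies of at most
$$K=O\big(\log^{d+1}(3NT/\epsilon)\big)$$
members of $\mathcal P$.

*Proof:* See Appendix E.

Theorem 1 has two immediate implications. First, the representatives are chosen before the pricing rule, so one reduced model serves to compare all rules. Second, the reduced model is described by the number of prosumers of each type at each storage level. This controlled Markov chain has at most $(N+1)^{KS}$ states, in place of $S^N$.

## IV. Searching for an $\epsilon$-Nash Equilibrium Policy

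Suppose that $u_1$ has a known law and that $u_{t+1}$ is drawn from a known kernel given $(t,u_t,y_t)$. Each prosumer has its own menu of at most $M$ stationary policies.

**Definition 3.** The *gain* of prosumer $i$ at a profile $\boldsymbol\Psi$ is the largest increase in (2) that it can obtain by switching within its menu. The largest gain over all prosumers is $\operatorname{gap}(\boldsymbol\Psi)$. The profile is an $\epsilon$-NE if $\operatorname{gap}(\boldsymbol\Psi)\le\epsilon$.

Prelec weights magnify small probabilities, so we apply Section III with $\epsilon$ replaced by
$$\epsilon_0=\tfrac14(\epsilon/16)^{1/c}\exp\big(-\ln^{1/c}(16/\epsilon)\big).$$
Since $\ln(1/\epsilon_0)$ is polylogarithmic in $1/\epsilon$, the number of representatives remains polylogarithmic.

A *summary* has three parts. The first is a set of links. The second is a list of at most $qk^2(n+1)$ prosumers, with a policy for each, that forms a core with pools of size $n+1$. The third is a vector in $\{0,\dots,N2^m\}^\nu$. A profile *fits* the summary if it agrees with the list and its remaining types are regular with that feature sum. The search below follows the dynamic programming scheme of [8], [9].

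> **Algorithm 2: Equilibrium Search**
>
> 1. For each summary, prosumer $i$, and policy $\Psi$ in its menu, find a fitting profile with $\Psi_i=\Psi$, if there is one.
> 2. Reduce the opponents of $i$ in that profile by Algorithm 1. Record the gain $\hat g_i(\Psi)$ of $i$ against the reduced population.
> 3. Over all summaries and fitting profiles, return a profile that minimizes $\max_i\hat g_i(\Psi_i)$.

**Theorem 2.** Under Assumption 1, the following hold.

1. In any profile, the opponents of prosumer $i$ can be replaced by a population with $\mathrm{polylog}(NT/\epsilon)$ types so that $V_i$ changes by at most $\epsilon$ for *every* strategy of $i$. This includes strategies that depend on all past signals and histograms.
2. Algorithm 2 runs in time $\exp(\mathrm{polylog}(NTMU_{\max}/\epsilon))$. It returns a profile whose gap is at most $\min_{\boldsymbol\Psi}\operatorname{gap}(\boldsymbol\Psi)+\epsilon$.

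*Proof:* See Appendix F.

**Remark 2.** The menus may be grids of mesh $\epsilon_0/(NT)$ over all randomized stationary policies, since $\log M$ is then polylogarithmic. Part 2 concerns deviations within the menus. It does not assert that an exact equilibrium exists under (2).

## V. No Dynamic Regret Algorithm for the Utility Company

The utility does not know the types. By Theorem 1, however, it needs to consider only quasi-polynomially many models. It can average over them in the manner of [20].

In this section, $\Lambda=\ln(3NT)$ and $K$ is the bound of Theorem 1 for accuracy $1/(2T)$. Put $M_0=2kSNT(T+1)$. Let $\mathcal G_\ell$ be the set of populations of size $N_\ell$ with at most $K$ types, all of whose probabilities are multiples of $1/M_0$. These types need not satisfy (1). Finally, set $t_0=\lceil\lambda^{-1}\ln N\rceil$ and
$$r_\ell=k+k\sqrt{N_\ell\big((t_0+1)\ln q+\ln(2N^2T^2)\big)}.$$

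> **Algorithm 3: Dynamic Allocation**
>
> 1. For each substation, form a law $\hat P_\ell(\cdot|\boldsymbol u)$ on paths of totals. Give weight $1/2$ to the average of the laws generated by $\mathcal G_\ell$, and weight $1/2$ to the uniform law on $\{0,\dots,kN_\ell\}^T$.
> 2. In period $t$, let $\hat p_{\ell,t}$ be the conditional law of $Y_\ell(t)$ under $\hat P_\ell$, given the observed past.
> 3. Clip a variable with law $\hat p_{\ell,t}$ to within $2r_\ell$ of its median. Let $\hat x_\ell$ be the mean of the clipped variable.
> 4. Allocate $e(t)=\Pi_{\mathcal E}[\hat x-\frac{\beta}{2\gamma}\mathbf 1]$.

Let $p_{\ell,t}$ be the true law of $Y_\ell(t)$ given the utility's observations before it allocates. Let $g_t\ge0$ be the expectation of $C_t(e(t))-C_t(e^*(t))$ given the same observations.

**Theorem 3.** Algorithm 3 runs in time $\exp(O(\Lambda^{d+2}))$. For every population and every signal rule:

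1. $\sum_t\mathbb E\,\mathrm{KL}(p_{\ell,t}\|\hat p_{\ell,t})=O(\Lambda^{d+2})$ for each substation.
2. There is a random set $\mathcal B$ of periods with $\mathbb E|\mathcal B|=O(J\Lambda^{d+2})$ and $\mathbb E\sum_{t\notin\mathcal B}g_t=O(\gamma N\Lambda^{d+3})$.
3. $R_T=O(\gamma N^2\Lambda^{d+3})$.

*Proof:* See Appendix G.

In Remark 1, the unavoidable cost of a single period has order $\gamma N$. Part 2 thus says that, outside polylogarithmically many periods per substation, the *total* cost of not knowing the prosumers is within a polylogarithmic factor of that amount.

The factor $N^2$ in part 3 cannot be removed. Take $J=1$, $\beta=0$, and $E_{\max}\ge N$. In the first period the utility cannot tell whether everyone demands zero or everyone demands one, and in one of these cases it loses at least $\gamma N^2/4$.

## VI. A Population That Needs Many Representatives

In the static theorem of [9], the number of components does not depend on $N$. This fails for dynamic populations, because a sequence of signals can measure high-order moments of the types.

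**Theorem 4.** Fix $q\ge1$, $S=k=2$, and $\lambda=1/4$. For all large $N$ and all $T\ge\ln N$, there is a population $\mathcal P$ of size $N$ such that every population $\mathcal P'$ of size $N$ with $\operatorname{dist}(\mathcal P,\mathcal P')\le1/2$ has $\Omega(\log^qN)$ types. This holds even if the types of $\mathcal P'$ need not belong to $\mathcal P$ or satisfy (1).

*Proof:* See Appendix H.

Here $d=8q+2$. For constant $\epsilon\le1/2$ and $\ln N\le T\le N^{O(1)}$, the worst-case number of representatives therefore lies between $\Omega(\log^qN)$ and $O(\log^{8q+3}N)$. Both the polylogarithmic growth and the linear dependence of the exponent on $q$ are necessary.

## VII. Conclusion

We have shown that polylogarithmically many representatives reproduce the aggregate demand of any mixing prosumer population under every feedback rule. From this we derived a quasi-polynomial equilibrium search for prospect prosumers with common weather and price feedback. We also obtained an allocation rule that competes with the best non-anticipating dynamic strategy.

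The bounds are asymptotic, and their constants and exponents grow with the size of a single prosumer's model. Two questions remain open: the exact exponent, and whether the algorithms can be made polynomial. It would also be valuable to learn an optimal *pricing* rule from comparably few experiments.

## Appendix

### A. Proof of Lemma 1

Causal kernels form a convex set, which gives the triangle inequality. The product of two causal kernels is the law of a sum of independent paths, so it is causal. Together with $|fg|\le|f||g|$, this gives $\|fg\|\le\|f\|\|g\|$.

Summing over $y$ gives the first inequality below. Choosing a kernel that does not depend on $\boldsymbol u$ gives the second:
$$\max_{\boldsymbol u}\sum_y|f(y|\boldsymbol u)|\le\|f\|\le\sum_{\boldsymbol u,y}|f(y|\boldsymbol u)|.$$
Since $\mathcal U^T$ is finite, the norm is complete. Causal kernels, including the unit, have norm one. The definition also shows that $|f|\le|g|$ implies $\|f\|\le\|g\|$.

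For part 1, use the kernel under which $y_t$ has law proportional to $|f|$ given $u_t$, while all other coordinates are zero. If $f$ vanishes for some value of $u_t$, use any law there.

For part 2, multiply all transition probabilities and sum over the private paths. The probability of $(\xi,y)$ is then $G_{\mathcal P}(y|\boldsymbol u)\prod_t\sigma_t(\xi_t|\xi_{<t},y_{<t})$. For any causal kernel $\Gamma$,
$$\sum_{\xi,y}\Gamma(y|\boldsymbol u)\prod_t\sigma_t(\xi_t|\xi_{<t},y_{<t})=1,$$
as one sees by summing in the order $\xi_{T+1},y_T,\xi_T,\dots,y_1,\xi_1$. Hence $|G_{\mathcal P}-G_{\mathcal P'}|\le x\Gamma$ bounds the total variation distance by $x/2$. ∎

### B. Proof of Lemma 2

For each member of the core, draw independent bits $I_1,\dots,I_{T+1}$ with mean $S\lambda$. If $I_t=1$, draw its storage in period $t$ uniformly and independently of its past. Otherwise, use the residual law. That law is nonnegative by (1), even after conditioning on the preceding demand. The law of the bits does not depend on $\boldsymbol u$.

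Fix $\boldsymbol u$ and these bits. If $I_t=I_{t+1}=1$, the member's demand in period $t$ has law $\mu_\theta(\cdot|u_t)$ and is independent of all other demands.

For a member of the pool of $(u,\{a,b\})$, draw further independent bits $I'_t$ with mean $2\delta$. The law $\mu_\theta(\cdot|u)$ is a mixture that gives weight $2\delta$ to the uniform law on $\{a,b\}$. When $u_t=u$ and $I_t=I_{t+1}=1$, select this component exactly when $I'_t=1$. Call the member *fair at $t$* if $I_t=I_{t+1}=I'_t=1$. This event has probability $p$, independently across members.

Let $\Omega$ be the event that every pool has at least $n_0$ fair members in every period. The Chernoff bound and (3) give
$$\mathbb P(\Omega^c)\le Tqk^2e^{-np/8}\le Tqk^2e^{-n_0/4}\le\epsilon/8.$$

Condition on any value of the bits in $\Omega$. In period $t$, set aside the demands of the first $n_0$ fair members of each pool whose signal is $u_t$. These demands have generating function $B$ and are independent of the remaining demands. The remaining demands are still generated period by period from the signals, so their histograms form a causal kernel.

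Let $F$ be the sum of these kernels over $\Omega$, weighted by the probabilities of the bits. Let $Z$ be the corresponding sum of the full conditional kernels over $\Omega^c$. Then $G_{\mathcal C}=BF+Z$, with $\|F\|\le1$ and $\|Z\|\le\mathbb P(\Omega^c)$. ∎

### C. Proof of Lemma 3

*Step 1: Two functions on the circle.* Write $\|\cdot\|_1$ for the sum of the absolute values of the Fourier coefficients. Let $\tau$ be the odd triangle wave of period $4r$ with $\tau(\vartheta)=\vartheta$ on $[-r,r]$. It is $2\pi$-periodic because $\pi/(2r)$ is an integer. Its expansion is
$$\tau(\vartheta)=\frac{8r}{\pi^2}\sum_{j=1,3,5,\dots}\frac{(-1)^{(j-1)/2}}{j^2}\sin\frac{j\pi\vartheta}{2r},$$
so $\|\tau\|_1=r\le\delta/2$. The function $h(e^{\mathrm i\vartheta})=e^{\mathrm i\tau(\vartheta)}-1$ therefore satisfies
$$\|h\|_1\le e^r-1\le\delta,\qquad h(\zeta)=\zeta-1\ \text{ if }|\arg\zeta|\le r.\tag{5}$$

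Let $\chi(e^{\mathrm i\vartheta})$ equal one for $|\vartheta|\le r/2$, equal zero for $r\le|\vartheta|\le\pi$, and be linear in between. For a Lipschitz function $f$ of $\vartheta$, Cauchy–Schwarz and Parseval give $\|f\|_1\le\sup|f|+2\sup|f'|$.

Apply this to $f=((1+\zeta)/2)^{n_0}(1-\chi(\zeta))$. On its support, $|1+\zeta|/2\le\cos(r/4)$. Hence
$$\|f\|_1\le(1+n_0+4/r)\cos^{n_0-1}(r/4)\le\eta.$$

Obtain $\tilde B$ by multiplying each factor in (4) by $\chi(z_{t,a}/z_{t,b})$. We may view $B$ as a product over periods and links, where a factor equals one when its link is inactive. There are at most $Tqk^2$ factors. Each has norm one and, by Lemma 1, changes by at most $\eta$. Thus $\|B-\tilde B\|\le e^{\epsilon/8}-1\le\epsilon/4$.

*Step 2: A small perturbation of the storage chain.* Fix a regular type $\theta^\circ=(\pi^\circ,Q^\circ)$ in the cell. Let $b(u)$ maximize $\mu_{\theta^\circ}(\cdot|u)$, and put $H=\prod_tz_{t,b(u_t)}$. With $b=b(u_t)$, define
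$$g_{t,a}=\begin{cases}h(z_{t,a}/z_{t,b})&\text{if }(u_t,\{a,b\})\in\mathcal L,\\ z_{t,a}/z_{t,b}-1&\text{otherwise.}\end{cases}$$
In particular, $g_{t,b}=0$. For a complex vector $\theta=(\pi,Q)=\underline\theta+\rho x$ with $\max_j|x_j|<5$, define matrices over $\mathbb A$ by
$$M_t(s,s')=\sum_aQ_{u_t}(a,s'|s)(1+g_{t,a}).$$

At any point $(z,\boldsymbol u)$ where $\tilde B\ne0$, (5) gives $1+g_{t,a}=z_{t,a}/z_{t,b(u_t)}$ for all $t$ and $a$. Consequently, for every type $\theta$ in the cell,
$$\tilde B\,G_\theta=\tilde B\,H\,\pi M_1\cdots M_T\mathbf 1.\tag{6}$$
The two sides agree at every point, and hence as elements of $\mathbb A$.

Let $P_t(s,s')=\sum_aQ^\circ_{u_t}(a,s'|s)$. For each $\boldsymbol u$ this is a stochastic matrix with entries at least $\lambda$. Put $E_t=M_t-P_t$, so that
$$E_t(s,s')=\sum_a(Q-Q^\circ)_{u_t}(a,s'|s)(1+g_{t,a})+\sum_aQ^\circ_{u_t}(a,s'|s)g_{t,a}.$$

We bound the sum of the absolute coefficients for each value of $u_t$. Every coordinate of $\theta-\theta^\circ$ has modulus at most $6\rho\le\delta$, so the first sum contributes at most $2k\delta$. In the second sum, the levels $a$ linked to $b$ contribute at most $\delta$ in total, by (5).

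Now let $a\ne b$ be a level not linked to $b$. Since $\mu_{\theta^\circ}(b|u_t)\ge1/k\ge\delta$, regularity forces $\mu_{\theta^\circ}(a|u_t)<\delta$. Hence $Q^\circ_{u_t}(a,s'|s)<S\delta$, and these levels contribute at most $2kS\delta$. Lemma 1 gives $\|E_t(s,s')\|\le5kS\delta$, and therefore
$$\sum_{s,s'}\|E_t(s,s')\|\le5kS^3\delta=\lambda/6=:\kappa.\tag{7}$$

*Step 3: The logarithm.* For a row vector $v$ over $\mathbb A$, put $\|v\|=\big\|\sum_s|v_s|\big\|$. Then $\|fv\|\le\|f\|\|v\|$ and $\|v\mathbf 1\|\le\|v\|$. By (7), $\|vE_t\|\le\kappa\|v\|$.

If $v\mathbf 1=1$, then $(vP_t)_{s'}=\sum_sv_s(P_t(s,s')-\lambda)+\lambda$. Summing absolute coefficients over $s'$ yields
$$\|vP_t\|\le(1-S\lambda)\|v\|+S\lambda.\tag{8}$$

Define $\omega_0=\pi\mathbf 1$ and $v^0=\pi/\omega_0$, and recursively
$$\omega_t=v^{t-1}M_t\mathbf 1,\qquad v^t=\omega_t^{-1}v^{t-1}M_t.$$
We claim that $\|\omega_t-1\|\le2\kappa$, $v^t\mathbf 1=1$, and $\|v^t\|\le2$. For $t=0$, this follows from $\sum_s|\pi(s)-\pi^\circ(s)|\le S\delta\le\kappa$.

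If the claim holds at $t-1$, then $\omega_t=1+v^{t-1}E_t\mathbf 1$, so $\|\omega_t-1\|\le2\kappa\le1/3$. Thus $\omega_t$ is invertible, and (8) gives
$$\|v^t\|\le\frac{2-\lambda+2\kappa}{1-2\kappa}=2.$$
This proves the claim.

The recursion shows that $\pi M_1\cdots M_T\mathbf 1=\prod_{t=0}^T\omega_t$. The power series for $\log\omega_t$ converges, with norm at most $\ln(3/2)<1/2$. Put $\Phi=\sum_{t=0}^T\log\omega_t$, so that $\|\Phi\|\le T$. It is holomorphic in $x$, since it is built from polynomials, inverses, and uniformly convergent series. Substituting into (6) completes the proof. ∎

### D. Proof of Lemma 4

In each occupied cell, expand $\Phi(x)=\sum_\alpha A_\alpha x^\alpha$. Cauchy's estimates give $\|A_\alpha\|\le T4^{-|\alpha|}$. For $x\in[0,1]^d$, it follows that
$$\Big\|\Phi(x)-2^{-m}\sum_{|\alpha|\le m}A_\alpha\lfloor2^mx^\alpha\rfloor\Big\|\le T2^{-m}\sum_\alpha2^{-|\alpha|}=T2^{d-m}.$$
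Here we used $4^{-|\alpha|}\le2^{-m}2^{-|\alpha|}$ for $|\alpha|>m$.

Let $\Delta=\sum_{\theta\in\mathcal A'}\Phi(x(\theta))-\sum_{\theta\in\mathcal A}\Phi(x(\theta))$, where each type uses the map of its own cell. The truncated terms cancel because the feature sums agree. Hence $\|\Delta\|\le2NT2^{d-m}\le\epsilon/8$.

The coordinates with $\alpha=0$ show that both populations have the same number of members in every cell. Their factors $H$ therefore agree. Applying Lemma 3 to one factor at a time gives $\tilde BG_{\mathcal A'}=\tilde BG_{\mathcal A}e^\Delta$. Since $\|\tilde B\|\le2$,
$$\|B(G_{\mathcal A'}-G_{\mathcal A})\|\le2\|B-\tilde B\|+2(e^{\|\Delta\|}-1)\le\epsilon.$$
Lemma 2 now gives $\|G_{\mathcal C}(G_{\mathcal A'}-G_{\mathcal A})\|\le\epsilon+\epsilon/4$. The result follows from Lemma 1. ∎

### E. Proof of Theorem 1

Step 1 produces a core with at most $qk^2(n+1)$ members. Every user of a link outside $\mathcal L$ has been moved into the core, so all remaining types are regular.

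In step 3 there are more than $2^{K_0}=(N2^m+1)^\nu$ subsets, and their feature sums lie in $\{0,\dots,N2^m\}^\nu$. Two distinct subsets therefore have equal sums. Remove their intersection. By the coordinates with $\alpha=0$, the resulting sets have equal size, so both are nonempty.

Step 4 preserves the population size, regularity, and the feature sum. It introduces no new type and eliminates at least one. Thus there are at most $N$ iterations, each taking time $\exp(O(K_0))$.

The output has at most $qk^2(n+1)+K_0=O(\Lambda^{d+1})$ types. Lemma 4, applied once to the input and the output, bounds their distance by $\epsilon$. ∎

### F. Proof of Theorem 2

We first bound the sensitivity of (2). Put $\epsilon_1=\epsilon/16$ and $x_0=\exp(-\ln^{1/c}(1/\epsilon_1))$. Let $x\le x'\le x+2\epsilon_0$ be probabilities.

If $x'\le x_0$, both weights lie in $[0,\epsilon_1]$. Otherwise $x\ge x_0/2$, and $\ln(x'/x)\le4\epsilon_0/x_0=\epsilon_1^{1/c}$. Subadditivity of $t\mapsto t^{c_i}$ then gives $w_i(x')-w_i(x)\le\epsilon_1^{c_i/c}\le\epsilon_1$. Hence a change of $2\epsilon_0$ in total variation changes $V_i$ by at most $\epsilon/8$.

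Any strategy of prosumer $i$, together with the signal rule, is an environment for its opponents. Indeed, let $\xi_t$ record the signal and the storage, consumption, and demand of $i$. Then $X_i$ is a function of $\xi$ and of the opponents' histograms. Theorem 1 proves part 1.

For part 2, step 1 of Algorithm 1 shows that every profile fits some summary. Consider two profiles that fit the same summary and give $i$ the same policy. After deleting $i$, they have the same core, with pools of size at least $n$, and equal feature sums outside it. Their distance is at most $\epsilon_0$ by Lemma 4. The reduction in step 2 adds at most $\epsilon_0$.

It follows that $\hat g_i(\Psi_i)$ is within $\epsilon/4$ of the true gain of $i$ at every fitting profile. The returned gap thus exceeds the minimum by at most $\epsilon/2$.

There are at most $(2NM)^{O(n)}(N2^m+1)^\nu$ summaries. Steps 1 and 3 are dynamic programs that process prosumers in order, with the partial feature sum as state. In step 3, each state stores the smallest attainable maximum of the recorded gains.

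In step 2, the law of $X_i$ is obtained from a Markov chain. Its state consists of the opponents' counts by type and storage, the signal, and the storage and accumulated payoff of $i$. It has at most $(N+1)^{KS}qS(2TU_{\max}+1)$ states. Transition probabilities are sums over at most $(N+1)^{KkS^2}$ tables of counts, indexed by type and $(s,a,s')$. All these quantities are within the stated time bound. ∎

### G. Proof of Theorem 3

*Forecasts.* Fix a substation and drop its index. Let $P(\cdot|\boldsymbol u)$ be the true law of its path of totals. The signal rule and the other substations form an environment for it.

Apply Theorem 1, and round each probability vector to the grid with total variation error at most $kS/M_0$. By coupling, the rounding costs at most $N(T+1)kS/M_0=1/(2T)$. Some member of $\mathcal G$, with law $P'$, is therefore within distance $1/T$ of the truth. Also,
$$\ln|\mathcal G|\le K\ln\big((M_0+1)^d(N+1)\big)=O(\Lambda^{d+2}).$$
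Forward recursions on the count chains of Appendix F give the running time.

On the event $\{P>2P'\}$, the closed-loop probabilities have the same ratio as $P$ and $P'$. Its true probability is thus at most $2/T$. On that event $P/\hat P\le2(kN+1)^T$, and outside it $P/\hat P\le4|\mathcal G|$.

By the factorization in Appendix A, $p_t$ is the one-step conditional law of $P$. The chain rule therefore gives
$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|\hat p_t)=\mathbb E\ln\frac P{\hat P}\le\ln(4|\mathcal G|)+\frac2T\ln\big(2(kN+1)^T\big).$$
This proves part 1. Let $\tau_t$ be the total variation distance between $p_t$ and $\hat p_t$. Pinsker's inequality yields
$$\sum_t\mathbb E\tau_t^2=O(\Lambda^{d+2}).\tag{9}$$

*Concentration under feedback.* Let $\bar Y_t(u_{\le t})$ be the mean of $Y(t)$ when the signal sequence is fixed in advance. Generate all private transitions from independent uniform variables.

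For $t>t_0$, condition on the storage levels in period $t-t_0$. Each of the $q^{t_0+1}$ possible signal words on $[t-t_0,t]$ produces a total that is a sum of $N_\ell$ independent variables in $[0,k]$. By (1), its mean is within $kN(1-\lambda)^{t_0}\le k$ of $\bar Y_t$, for any signal sequence ending in that word. For $t\le t_0$, use all words of length $t$, without conditioning.

Hoeffding's inequality and a union bound over words now give
$$\mathbb P\{|Y(t)-\bar Y_t|>r_\ell\}\le(NT)^{-2}.\tag{10}$$

*Estimated means.* Let $\varepsilon_t$ be the $p_t$-probability of the event in (10), and let $x$ be the mean of $p_t$. Call period $t$ *bad* if $\tau_t+\varepsilon_t\ge1/2$. By (9) and (10), the expected number of bad periods is at most $8\sum_t\mathbb E(\tau_t^2+\varepsilon_t)=O(\Lambda^{d+2})$.

In any other period, $\hat p_t$ gives probability greater than $1/2$ to $[\bar Y_t-r_\ell,\bar Y_t+r_\ell]$. Its median lies in this interval, so clipping leaves the interval unchanged. The clipped variable has range at most $4r_\ell$. Hence
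$$|\hat x-x|\le4r_\ell\tau_t+kN_\ell\varepsilon_t.$$
Since $r_\ell^2=O(N_\ell\Lambda)$, the expected sum of $(\hat x-x)^2$ over these periods is $O(N_\ell\Lambda^{d+3})$. In a bad period, $(\hat x-x)^2\le k^2N_\ell^2$.

*Allocation.* Restore the indices, and put $a=x-\frac\beta{2\gamma}\mathbf 1$ and $\hat a=\hat x-\frac\beta{2\gamma}\mathbf 1$. The conditional expected cost is $\gamma\|e-a\|_2^2$ plus a term that does not depend on $e$.

Since $e=\Pi_{\mathcal E}[\hat a]$ and $e^*\in\mathcal E$, we have $\|\hat a-e^*\|_2^2\ge\|\hat a-e\|_2^2+\|e-e^*\|_2^2$. Therefore
$$g_t/\gamma=\|a-e\|_2^2-\|a-e^*\|_2^2\le2\langle a-\hat a,e^*-e\rangle-\|e-e^*\|_2^2\le\|x-\hat x\|_2^2.$$
Let $\mathcal B$ be the set of periods that are bad for some substation. Summing the preceding bounds over substations proves parts 2 and 3. ∎

### H. Proof of Theorem 4

In this proof, put $m=\lfloor\ln N/(6q\ln17)\rfloor$ and $\mathcal X=\{\frac1{2m},\frac2{2m},\dots,\frac12\}$. For each $x\in\mathcal X^q$, define a type as follows. Its storage lies in $\{0,1\}$ and initially equals one with probability $3/4$. Its demand equals its storage. Under signal $u$, the storage is unchanged with probability $(1+x_u)/2$.

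These types satisfy (1) with $\lambda=1/4$. Let $\mathcal P$ consist of these types, with at least $\lfloor N/m^q\rfloor$ copies of each.

For $\alpha\in\{0,\dots,m-1\}^q$, choose a word $\boldsymbol u_\alpha$ containing each signal $u$ exactly $\alpha_u$ times. Apply $\boldsymbol u_\alpha$, then $\boldsymbol u_{\alpha'}$, and then one fixed signal. This takes at most $2qm\le T$ periods.

Let $D_i$ be the demand of prosumer $i$ in the last of these periods, and let $A_{\alpha\alpha'}$ be the mean of $\sum_i(2D_i-1)$. A prosumer of type $x$ contributes $\frac12x^{\alpha+\alpha'}$. Thus $A=\frac12V\Sigma V^\top$, where $\Sigma$ is the diagonal matrix of multiplicities and $V$ is the $q$th tensor power of the Vandermonde matrix $V_1$ on $\mathcal X$.

The entries of $V_1^{-1}$ are the coefficients of the Lagrange polynomials. Their absolute values sum to at most
$$\sum_{j=1}^m\frac{(3/2)^{m-1}(2m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(6m)^{m-1}}{(m-1)!}\le17^m.$$
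Hence $\|V^{-1}\|_2^2\le17^{2mq}\le N^{1/3}$. For large $N$, the least eigenvalue of $A$ is therefore at least $N^{2/3}/(4m^q)$.

Define $A'$ in the same way for $\mathcal P'$, and suppose that $\mathcal P'$ has $K$ types. The contribution of one type is the inner product of two vectors in $\mathbb R^2$: its storage law after $\boldsymbol u_\alpha$, and a vector that depends only on $\alpha'$. Hence $\operatorname{rank}A'\le2K$.

In each experiment and under either population, $\sum_i(2D_i-1)$ has variance at most $N$. It lies within $3\sqrt N$ of its mean with probability at least $8/9$. Thus $\operatorname{dist}(\mathcal P,\mathcal P')\le1/2$ forces $|A_{\alpha\alpha'}-A'_{\alpha\alpha'}|\le6\sqrt N$, and so $\|A-A'\|_2\le6m^q\sqrt N$.

For large $N$ this is smaller than the least eigenvalue of $A$. Hence $A'$ has full rank $m^q$, and $K\ge m^q/2=\Omega(\log^qN)$. ∎
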